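\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\title{Stable Patterns in Neural Fields with Narrow Excitation Fill the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the planar Amari equation with a difference-of-Gaussians kernel. The excitation is sufficiently narrow, the resting potential lies between minus half the excitatory weight and zero, and the inhibition excludes uniform activity. We prove that every linearly stable stationary state other than rest fills the plane: its mean activity in every disc of a prescribed small radius is close to one explicit value. Thus no localized pattern is stable, whatever its shape. This holds for a steep smoothed step as firing rate, and for the Heaviside step when the threshold is crossed transversally. For the smoothed step we also follow the dynamics beyond the instability. Under an arbitrarily weak, fine-grained random input that fades like a power of time, a localized activation of negative energy almost surely invades the plane. At large times $t$ the resulting mosaic covers, up to a small fraction, a disc of radius $t/\log^7t$. This rate is optimal except for the logarithm.
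\end{abstract}

\section{Introduction}

A neural field (Amari 1977) can hold a localized activation after its stimulus has been removed. Models of working memory (Camperi and Wang 1998) and of movement preparation (Erlhagen and Sch\"oner 2002) rest on this property. On the line it follows from Amari's analysis of lateral inhibition.

In the plane, circular and annular states were constructed by Taylor (1999) and by Werner and Richter (2001). Their spectra, and those of stripes, are known (Doubrovinski and Herrmann 2007, Owen \emph{et al.}~2007, Coombes \emph{et al.}~2012), and all three can be unstable to deformations. Doubrovinski and Herrmann were mainly concerned with what happens next. In their simulations a destabilized bump found no other localized shape to settle in. It kept splitting or meandering, and tended toward a tessellation of the plane.

This observation cannot be explained by examining solutions one at a time, since a stable state of some unforeseen shape might arrest the growth. For oscillatory kernels, numerical continuation does find stable non-circular patches (Rankin \emph{et al.}~2014). For related reaction-diffusion and phase-separation models, fingering and splitting have been analyzed asymptotically and numerically (Goldstein \emph{et al.}~1996, Muratov 2002, Wong and Ward 2020). Uniform distribution has been proved for the \emph{global minimizers} of such a model (Alberti \emph{et al.}~2009), by comparison with configurations of lower energy. A field, however, can come to rest in any local minimum. We know of no earlier theorem that describes all stable states of a planar field with lateral inhibition, or that shows a pattern to grow from one bump until it covers the plane.

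Here we prove both for the difference-of-Gaussians kernel, with sufficiently narrow excitation and under the parameter conditions (\ref{par}) below. Theorem~\ref{T1} shows, without any assumption of symmetry, decay or periodicity, that a stable state is either at rest or a fine mosaic of known density. Theorem~\ref{T2} shows that, for a smoothed firing rate and a weak fading input, such a mosaic spreads from a localized activation at an almost linear rate. The proofs are given in the Appendix.

\section{The neural field equation}

The activation $u(x,t)$, $x\in\R^2$, obeys
\begin{equation}\label{NF}
\partial_tu=F(u):=-u+w*f(u)+h,
\end{equation}
with the kernel
\begin{equation}\label{ker}
w=J-G,\qquad J(x)=\frac k\pi e^{-k|x|^2},\qquad G(x)=Me^{-m|x|^2},\qquad k,M,m>0 .
\end{equation}
The scale of $u$ is chosen so that $\int J=1$. The total inhibition is $\gamma=\int G=\pi M/m$. The firing rate $f$ vanishes for $u\le0$, equals $1$ for $u>\theta$, and equals $3(u/\theta)^2-2(u/\theta)^3$ in between. The case $\theta=0$ is the Heaviside step, which gives the equation studied by Doubrovinski and Herrmann (2007). Throughout we assume
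\begin{equation}\label{par}
-\tfrac12<h<0,\qquad \gamma>1+h,\qquad 0\le\theta\le\theta_0:=\min\{-h,\,h+\tfrac12\}.
\end{equation}
The second condition excludes uniformly excited states. We fix $M,m,h$ and take $k$ large. The excited region is $R[u]=\{u>0\}$, the activity is $a=f(u)$, and the inhibition is $V=G*a$. We write $B(x,r)$ for a disc and $[a]_r(x)$ for the mean of $a$ over it. Three constants will appear:
\begin{equation}
\mu=h+\frac{1-\theta}2>0,\qquad a_*=\frac\mu\gamma\in\Big(0,\frac12\Big),\qquad H_*=-\frac{\mu a_*}2 .
\end{equation}

For bounded $R[u]$, Eq.~(\ref{NF}) has the usual Liapunov function, or energy (cf.~Coombes \emph{et al.}~2012),
\[
E(u)=\int H\,dx,\qquad H=\Psi-ha-\tfrac12a\,(w*a),\qquad \Psi=\int_0^usf'(s)\,ds,
\]
where $\Psi=0$ if $\theta=0$. Its density can be rewritten as
\begin{equation}\label{H}
H=W+\tfrac12a(a-J*a)-\mu a+\tfrac12aV,\qquad W=\Psi-\tfrac\theta2a+\tfrac12a(1-a).
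\end{equation}
As a function of $a$, $\Psi$ is convex, has slope in $[0,\theta]$, and runs from $0$ to $\theta/2$. Hence $0\le\theta a/2-\Psi\le\theta a(1-a)$, and therefore $0\le W\le a(1-a)/2$.

Single bumps can have negative energy. If $a$ is the indicator of a disc $\Omega$ of radius $r$, then
\[
E=-\mu|\Omega|+\tfrac12\int_\Omega\int_\Omega G(x-y)\,dx\,dy+O(k^{-1/2}).
\]
The leading part has $r$-derivative $2\pi r(V|_{\partial\Omega}-\mu)$, and $V|_{\partial\Omega}$ increases from $0$ to $\gamma/2>\mu$. The leading part is thus negative up to and including the radius at which $V|_{\partial\Omega}=\mu$. This is the limiting threshold condition for a wide circular bump.

\section{Stability}

A stationary state is any solution of $u=w*f(u)+h$ on $\R^2$. It is automatically bounded and smooth. For $\theta=0$ we require $\nabla u\ne0$ on $\{u=0\}$, as is needed to linearize. Perturbations obey $\partial_t\xi=-\xi+w*(\xi\nu)$. Here $\nu=f'(u)\,dx$ if $\theta>0$, and $\nu$ is arc length on $\{u=0\}$ divided by $|\nabla u|$ if $\theta=0$. The linearization is symmetric in $L^2(\nu)$, and we call $u$ \emph{stable} if
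\begin{equation}\label{Q}
Q(\xi):=\int\xi^2\,d\nu-\iint w(x-y)\,\xi(x)\xi(y)\,d\nu(x)\,d\nu(y)\ge0
\end{equation}
for all continuous $\xi$ of compact support. For bounded $R[u]$ this says that no eigenvalue is positive. Neutral modes are allowed.

\begin{theorem}\label{T1}
Assume (\ref{par}). For every $\eta>0$ there is $k_0=k_0(M,m,h,\eta)$ such that the following holds for $k\ge k_0$ and $0\le\theta\le\theta_0$. Every stable stationary state other than $u\equiv h$ satisfies
\[
\big|[a]_\eta(x)-a_*\big|\le\eta\quad\text{and}\quad\Big|\int_{x+[0,1)^2}H-H_*\Big|\le\eta\qquad\text{for all }x\in\R^2 .
\]
\end{theorem}

For $\eta<a_*$, a state with any activity is therefore unstable as soon as it leaves one disc of radius $\eta$ unexcited. This covers bumps of every shape, rings, finite groups of bumps, isolated stripes and patterns confined to a half-plane. The dimension matters: on the line, a Heaviside field with the same total weights and narrow excitation has a stable bump (Amari 1977).

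The proof uses three length scales (see Appendix). Put $\varepsilon=k^{-1/2}$. On the scale $\varepsilon$, stability forces interfaces to be straight and far apart, and the inhibition on them to be close to $\mu$. This step adapts the test function of Sternberg and Zumbrun (1998) and the one-dimensional symmetry of stable planar solutions for positive kernels (Ros-Oton and Sire 2015, Cinti \emph{et al.}~2019).

The decisive scale is $\sqrt\varepsilon$. Suppose an interface faces a direction in which the inhibition decreases. A protrusion whose width is a large multiple of $\sqrt\varepsilon$ then gains more than it pays in line tension and self-inhibition. In a stable state, activity must consequently decrease where inhibition increases.

On the scale $1$, however, the inhibition is a Gaussian average of the activity. In the plane these two facts are compatible only if both are constant.

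The second alternative in Theorem~\ref{T1} does occur for $\theta>0$. Minimize $E$ over $0\le a\le1$ on a large torus. The minimum is attained because $\Psi$ is convex and convolution is compact, and it is negative for large $k$. The minimizer gives a stationary state that is stable under periodic perturbations. Translate it so that $u(0)>0$ and let the period tend to infinity. A locally uniform limit is stable and has $u(0)\ge0$.

\section{Perturbed equation}

An unstable stationary state persists if nothing disturbs it. To study the evolution we therefore add a small input,
\begin{equation}\label{NFI}
\partial_tu=F(u)+I(x,t),\qquad u(\cdot,0)=u_0 .
\end{equation}
Divide the plane into square cells of side $\ell$. On the $j$th cell let
\begin{equation}\label{input}
I(x,t)=\sigma(1+n)^{-q}\,\omega_{n,j}\qquad(n\le t<n+1),
\end{equation}
where the $\omega_{n,j}$ are independent and uniform on $[-1,1]$, and $q\ge2$. For $\sigma<|h|$ this input cannot excite the resting field, and $\int_0^\infty\|I\|_\infty\,dt\le2\sigma$. For $\theta>0$ the map $F$ is globally Lipschitz on bounded Borel functions, so (\ref{NFI}) has a unique global solution.

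\begin{theorem}\label{T2}
Assume (\ref{par}). For every $\eta>0$ there is $k_1=k_1(M,m,h,\eta)$ such that for $k\ge k_1$ and $0<\theta\le\theta_0$ there is $\ell_0>0$ with the following property. Let $0<\ell\le\ell_0$ and $q\ge2$. Let $u_0$ be bounded and Borel, tend to $h$ at infinity, and have $E(u_0)<0$. Then, for every sufficiently small $\sigma>0$:
\begin{enumerate}
\item $R[u(t)]\subset B(0,C(1+t))$ for all $t\ge0$, with a deterministic constant $C$.
\item Almost surely, for all sufficiently large $t$, in every disc of radius $\log^8t$ with center in $B(0,t/\log^7t)$, the points at which $|[a(t)]_\eta-a_*|>\eta$ occupy at most a fraction $\eta$ of the area.
\end{enumerate}
In particular, if $\eta<a_*$, the excited area eventually lies between $ct^2/\log^{14}t$ and $Ct^2$ for some $c,C>0$.
\end{theorem}

The usual routes to a spreading theorem are closed here. The resting state is stable, there is no uniformly excited state behind the front, and there is no comparison principle.

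We argue instead from Theorem~\ref{T1} (see Appendix). No stable state contains a border between mosaic and rest. Each piece of such a border is therefore moving or unstable, and in either case it dissipates energy within a logarithmic time. A window of size $D$ that is only partly invaded contains a border of length at least of order $D$. Exchange with the surroundings can raise its weighted energy only at a rate independent of $D$. In a sufficiently large window the dissipation prevails, and the window fills up.

Weighted energies have been used for extended gradient systems by Gallay and Slijep\v cevi\'c (2001), and for invasion by Risler (2008). Our escape estimate combines the two-trajectory argument of Jin \emph{et al.}~(2017) with logarithmic convexity (Agmon and Nirenberg 1967).

\section{The time course of the invasion}

In the regime of Theorem~\ref{T2} the growth has two stages. As long as no large window has markedly negative mean energy, the border of the pattern is comparable to its area up to logarithms, and $|E|$ grows faster than any power of time. Once one window has filled, it stays filled and seeds its neighbors. The density left behind is $a_*$ up to the tolerance $\eta$, independently of the initial shape and of the amplitude of the input. For applications, Theorem~\ref{T1} means that sharpening the excitation at fixed total weight eventually destroys every stable localized memory.

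This establishes the plane-filling part of the scenario observed by Doubrovinski and Herrmann (2007), for narrow excitation. The thresholds $k_0$ and $k_1$ come from compactness, and we do not claim that they cover the parameters of their simulations. Nor do we decide whether the mosaic is periodic, or whether it consists of spots or bands. It also remains open whether Theorem~\ref{T2} holds for $\theta=0$, or with generic initial data in place of the input.

\appendix
\section{Appendix}

We use Wiener's theorem (Rudin 1991, Chapter~9): if $g\in L^1(\R^2)$ has a Fourier transform without zeros, then its translates span a dense subspace of $L^1$. Below, $g$ is the Gaussian with $g*g=G$. In particular, a bounded function $b$ is constant if $g*b$ is constant.

\subsection{Deformations of the interface}

In Sections A.1--A.4, $u$ runs through a sequence of stable stationary states along which $\varepsilon=k^{-1/2}\to0$ and $\theta$ converges. The index is suppressed, and constants do not depend on it. In statements about limits, $\theta,\mu,a_*,H_*$ denote the limiting values. We have
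\[
u=J*a-V+h,\qquad|\nabla u|\le C/\varepsilon,\qquad\nabla a=(\nabla u)\,\nu,
\]
and each derivative of $V$ is uniformly bounded.

By approximation, (\ref{Q}) holds for bounded Borel $\xi$ of compact support. Take the indicator of $B(x,\varepsilon)$. Since $w\ge c\varepsilon^{-2}$ at distances up to $2\varepsilon$, we obtain
\begin{equation}\label{bv}
\nu(B(x,\varepsilon))\le C\varepsilon^2,\qquad|\nabla a|(B(x,\varepsilon))\le C\varepsilon .
\end{equation}

Let either $N(v)=|v|$ and $\zeta=\nabla u/|\nabla u|$, or $N(v)=(-e\cdot v)_+$ and $\zeta=-e$ for a unit vector $e$. Define the measure $p=N(\nabla u)\,\nu$. At $p$-almost every point, $\zeta\cdot v\le N(v)$ for all $v$, with equality at $v=\nabla u$. For Lipschitz $\psi$ of compact support take $\xi=\psi N(\nabla u)$. Then $\xi\nu=\psi p$ and
\[
\int\xi^2d\nu=\int\psi^2\,\zeta\cdot(J*\nabla a-\nabla V)\,dp .
\]
Substituting into (\ref{Q}) and symmetrizing gives
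\begin{align}
0\le{}&\frac12\iint J(x-y)\big(\psi(x)-\psi(y)\big)^2dp\,dp-\int\psi^2\big(J*p-\zeta\cdot J*\nabla a\big)\,dp\nonumber\\
&-\int\psi^2\,\zeta\cdot\nabla V\,dp+\iint G(x-y)\,\psi(x)\psi(y)\,dp\,dp .\label{key}
\end{align}
The integrand in the second term is nonnegative.

We shall use the cutoff $\psi_r(x)=\min\{1,(2-\log|x|/\log r)_+\}$, $r\ge2$. It equals $1$ on $B(0,r)$, vanishes outside $B(0,r^2)$, and has $\|\nabla\psi_r\|_2^2=2\pi/\log r$.

\subsection{The excitatory scale}

Let $x_\varepsilon$ be arbitrary points, and put $J_1(x)=\pi^{-1}e^{-|x|^2}$. By (\ref{bv}), along a subsequence $V(x_\varepsilon)\to v\ge0$, and
\[
a(x_\varepsilon+\varepsilon\,\cdot)\to A\ \text{ in }L^1_{\rm loc},\qquad u(x_\varepsilon+\varepsilon\,\cdot)\to U=J_1*A+h-v\ \text{ in }C^1_{\rm loc}.
\]
We call $(A,U)$ a blow-up at $x_\varepsilon$.

\begin{lemma}\label{L1}
(a) $A$ is a nondecreasing function of $e\cdot x$ for some unit vector $e$.

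(b) If $d/\varepsilon\to\infty$, then $\sup_x|\nabla a|(B(x,d))=o(d^2/\varepsilon)$.

(c) If $h<U(0)<0$, then $v=\mu$.
\end{lemma}

\begin{proof}
Along a further subsequence, the measures $|\nabla[a(x_\varepsilon+\varepsilon\,\cdot)]|$ converge weakly to a measure $p_\infty\ge|\nabla A|$. Its mass in unit discs is uniformly bounded. Write $\nabla A=\mathbf n\,p_\infty$, with $|\mathbf n|\le1$.

Apply (\ref{key}) with $N=|\cdot|$ and $\psi=\psi_r((\cdot-x_\varepsilon)/\varepsilon)$. The first two terms are invariant under the rescaling, and the last two are $O(\varepsilon)$ for fixed $r$. Hence
\begin{multline*}
\iint J_1(x-y)\,\psi_r(x)^2\big(1-\mathbf n(x)\cdot\mathbf n(y)\big)\,dp_\infty dp_\infty\\
\le\frac12\iint J_1(x-y)\big(\psi_r(x)-\psi_r(y)\big)^2dp_\infty dp_\infty .
\end{multline*}
For $|x|\le|y|$, the difference $|\psi_r(x)-\psi_r(y)|$ is at most $|x-y|/(\max\{r,|x|\}\log r)$, and it vanishes if $|x|\ge r^2$. The right-hand side is therefore at most $C/\log r$. Letting $r\to\infty$ shows that $\nabla A=e\,p_\infty$ for a fixed unit vector $e$. This proves (a).

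Since $0\le A\le1$, it also follows that $p_\infty(\overline B(0,r))\le2r$. The centers were arbitrary. So for each $r$ we eventually have $|\nabla a|(B(x,r\varepsilon))\le3r\varepsilon$ for all $x$. Covering $B(x,d)$ by such discs gives the bound $Cd^2/(r\varepsilon)$, which proves (b).

In (c), $A$ vanishes near $0$. It does not vanish identically, since then $U\le h$. As a function of $s=e\cdot x$, it thus increases from $0$ to some $\alpha\in(0,1]$. It follows that $U$ is strictly increasing, that $A=f(U)$ almost everywhere, and that $dA$ is carried by $\{0\le U\le\theta\}$.

Let $\Phi$ be the distribution function of the marginal of $J_1$. Then $(J_1*A)(s)=\int\Phi(s-s')\,dA(s')$ and $\Phi(s)+\Phi(-s)=1$. Therefore
\[
0\le\int U\,dA=\frac{\alpha^2}2-(v-h)\alpha .
\]
Consequently $U(\infty)=\alpha-(v-h)\ge v-h\ge|h|\ge\theta$, which forces $\alpha=1$. Now $\int U\,dA=\theta/2$, and the same identity gives $v=\mu$.
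\end{proof}

\subsection{Fingers and the inhibitory scale}

Next we translate by arbitrary $x_\varepsilon$ without rescaling. Along a subsequence, $a(x_\varepsilon+\cdot)\to a_0$ weakly$^*$ in $L^\infty$, and $V(x_\varepsilon+\cdot)\to V_0=G*a_0$ in $C^1_{\rm loc}$.

\begin{lemma}\label{L2}
Every such limit $a_0$ is constant.
\end{lemma}

\begin{proof}
We may take $x_\varepsilon=0$.

\emph{Step 1: if $e\cdot\nabla V_0(x_0)<0$, then $\partial_ea_0\ge0$ near $x_0$.} Choose $r,c_0>0$ such that eventually $e\cdot\nabla V\le-c_0$ on $B(x_0,2r)$. Use the second choice of $N$, so that $p$ is the negative part of $\partial_ea$. Put $d=\Lambda\sqrt\varepsilon$, with $\Lambda$ to be fixed, and $P(z)=p(B(z,d))$. By Lemma~\ref{L1}(b), $\sup P\to0$.

Suppose that, along a subsequence, $P(y)\ge\varepsilon^2$ for some $y\in B(x_0,r)$. Choose $z$ at which $P(z)\exp(-|z-y|/d)$ is at least half its supremum over $\R^2$. Then $|z-y|\le d\log(2/\varepsilon^2)\to0$, and $P(z')\le2\exp(|z'-z|/d)P(z)$ for all $z'$. In particular $p(B(z,2d))\le CP(z)$, with an absolute constant.

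Let $0\le\psi\le1$ equal $1$ on $B(z,d)$, vanish outside $B(z,2d)$, and have Lipschitz constant $1/d$. By (\ref{bv}),
\[
\int J(x-x')|x-x'|^2dp(x')\le C\varepsilon\qquad\text{for all }x .
\]
Dropping the second term of (\ref{key}), we find
\[
0\le C\Lambda^{-2}P(z)-c_0P(z)+CP(z)^2,
\]
with $C$ independent of $\Lambda$. This is impossible for $\Lambda$ large and $\varepsilon$ small.

Thus eventually $P<\varepsilon^2$ on $B(x_0,r)$. A covering gives $p(B(x_0,r))\le C\varepsilon$, and Step~1 follows.

\emph{Step 2: for every Lipschitz $\phi\ge0$ of compact support,}
\begin{equation}\label{sign}
\int a_0\operatorname{div}(\phi\nabla V_0)\ge0 .
\end{equation}
Suppose $\nabla V_0(x_0)\neq0$, and let $e_1,e_2$ be the unit vectors at angles $\pm\pi/4$ to it. Near $x_0$ we have $\nabla V_0=\alpha_1e_1+\alpha_2e_2$ with smooth $\alpha_i>0$, and $\partial_{e_i}a_0\le0$ by Step~1. A partition of unity gives (\ref{sign}) whenever $\phi$ is supported in $\{\nabla V_0\ne0\}$.

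For general $\phi$, apply this to $\phi\chi(|\nabla V_0|/s)$, where $0\le\chi\le1$ is smooth, vanishes on $[0,1]$ and equals $1$ on $[2,\infty)$. The term containing $\chi'$ is bounded and supported in $\{s\le|\nabla V_0|\le2s\}$, so its integral tends to zero with $s$. Since $V_0$ is real analytic, it is either constant or has a critical set of measure zero. In both cases (\ref{sign}) follows.

\emph{Step 3.} Let $Z=g*a_0$, so that $\nabla V_0=g*\nabla Z$. With $\phi=\psi^2$ and $\psi=\psi_r$, (\ref{sign}) reads
\[
0\le\int\nabla Z(y)\cdot\int a_0(x)\,\nabla_x\big[\psi(x)^2g(x-y)\big]\,dx\,dy .
\]
Write $\psi(x)^2=\psi(y)^2+2\psi(y)\delta+\delta^2$, where $\delta=\psi(x)-\psi(y)$. The first summand contributes $-\int\psi^2|\nabla Z|^2$. Hence
\[
\int\psi^2|\nabla Z|^2\le\int|\nabla Z|\,(2\psi N_1+N_2),\qquad N_j(y)=\int\big|\nabla_x[\delta^jg(x-y)]\big|\,dx .
\]
From $\|\psi(\cdot+z)-\psi\|_2\le|z|\,\|\nabla\psi\|_2$ we get $\|N_1\|_2\le C\|\nabla\psi\|_2$ and $\|N_2\|_1\le C\|\nabla\psi\|_2^2$. As $\nabla Z$ is bounded, $\int\psi_r^2|\nabla Z|^2\le C/\log r$. Therefore $Z$ is constant, and so is $a_0$.
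\end{proof}

\subsection{Proof of Theorem \ref{T1}}

If the theorem failed, it would fail along a sequence as above with $R[u]\ne\emptyset$, at some points $x_\varepsilon$. It thus suffices to show that every limit $a_0$ equals $a_*$, and that the integrals of $H$ over unit squares tend uniformly to $H_*$.

If $B(x_\varepsilon,1)$ contains no excited point along a subsequence, then $a_0=0$ by Lemma~\ref{L2}. Otherwise we use that $u(x_\varepsilon+\cdot)$ converges weakly$^*$ to
\[
(1-\gamma)a_0+h\le h_1:=\max\{h,\,1-\gamma+h\}<0 .
\]
In $B(x_\varepsilon,1)$ the function $u$ then takes both positive values and values below $h_1/2$, so it takes the value $h_1/2\in(h,0)$. Lemma~\ref{L1}(c), applied at such a point, gives $\gamma a_0=\mu$.

Thus the distance of $V$ from the set $\{0,\mu\}$ tends to zero uniformly on $\R^2$, and $V\to\mu$ uniformly on $R[u]$. Since $V$ is continuous and $R[u]\ne\emptyset$, we conclude that $V\to\mu$ uniformly on $\R^2$. Hence always $a_0=a_*$.

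The integrals of $-\mu a+aV/2$ over unit squares now tend to $H_*$. By (\ref{H}) it remains to show that those of $|a-J*a|$ and of $a(1-a)$ tend to zero. The first are bounded by $C\varepsilon\sup_x|\nabla a|(B(x,1))$, which tends to zero by Lemma~\ref{L1}(b).

For the second, suppose first that $\theta\to0$. The product $a(1-a)$ vanishes for the Heaviside step, and is at most $\theta f'(u)$ otherwise. So (\ref{bv}) suffices.

Suppose that the limit of $\theta$ is positive. Fix $s>0$ and take a blow-up at points where $s\le a\le1-s$. If $A$ were constant, then $U=A-(1-\theta)/2\in(0,\theta)$. This gives $|A-\frac12|<\theta/2\le\frac18$, and hence $f'(U)>1$. But (\ref{Q}) passes to the limit as
\[
\int\xi^2\ge f'(U)\int\xi\,(J_1*\xi),
\]
which fails for slowly varying $\xi$. So $A$ is nonconstant and monotone, and $f'(U(0))|\nabla U(0)|>0$. By compactness, eventually $\varepsilon|\nabla a|\ge c(s)>0$ wherever $s\le a\le1-s$. Thus $a(1-a)\le s+\varepsilon|\nabla a|/c(s)$. Apply Lemma~\ref{L1}(b) and let $s\to0$.\qed

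\subsection{Escape from unstable configurations}

We turn to Theorem~\ref{T2}. Fix $\beta>0$ such that $20\beta<|H_*|$ for all $\theta\le\theta_0$. One more smallness condition on $\beta$, depending only on $M,m,\eta$, is imposed at the very end. Let $k_1=k_0(M,m,h,\beta/2)$, and fix $k\ge k_1$ and $\theta\in(0,\theta_0]$. Constants may now depend on all parameters and on $u_0$. They do not depend on time, on position, or on the realization of the input.

Assume $\sigma\le|h|/2$. The solution is uniformly bounded, and hence so are $F$, $\partial_tF$ and $H$. The function $b=u-h/2$ satisfies $f(u)\le2b_+/|h|$, so $\partial_tb\le-b+C|w|*b_+$. Initially $b_+$ has bounded support. Gronwall's inequality with the weight $e^{|x|}$ yields $b_+\le Ce^{Ct-|x|}$. This proves assertion 1, with $C$ independent of $\sigma$.

Identify each site $z\in\mathbb Z^2$ with the square $z+[0,1)^2$. Call it \emph{empty} if $a=0$ on that square, and \emph{full} if the integral of $H$ over it is within $\beta$ of $H_*$. No site is both. Call $z$ \emph{critical} unless $z$ and its four neighbors are all empty or all full. We use the form $Q$, with $\nu=f'(u)\,dx$, for nonstationary $u$ as well.

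\begin{lemma}\label{L3}
There is $\ell_0>0$, independent of $u$, with the following property. Suppose that $z$ is critical and $|F(u)|\le\ell_0$ on $B(z,1/\ell_0)$. Then for every grid of cells of side $\ell\le\ell_0$ there is a function $\xi$, constant on cells and supported in $B(z,1/\ell_0)$, with $\|\xi\|_2=1$ and $Q(\xi)\le-\ell_0$.
\end{lemma}

\begin{proof}
Otherwise take counterexamples $u_j$ for $\ell_0=1/j$, translated so that $z=0$. The functions $w*f(u_j)$ are uniformly bounded and Lipschitz. So a subsequence of $u_j=h+w*f(u_j)-F(u_j)$ converges locally uniformly to a stationary state.

If this state were stable, Theorem~\ref{T1} would make the five sites all empty or all full for large $j$. Hence its form $Q$ is negative on some continuous function of compact support. Approximating this function uniformly by step functions and normalizing gives a contradiction for large $j$.
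\end{proof}

Fix $\ell\le\ell_0$. For a large integer $T$ put
\[
\lambda=\frac{\ell_0}{5\|f'\|_\infty},\qquad\tau=\Big\lceil\frac{q+10}\lambda\log T\Big\rceil,\qquad L=C_0\tau,
\]
where the constant $C_0\ge1$ is chosen in the next proof.

\begin{lemma}\label{L4}
For large $T$, the following holds with probability at least $1-T^{-2}$. For every integer $n\in[\sqrt T+\tau,T]$ and every site $z$ that is critical at time $n$,
\begin{equation}\label{diss}
\int_{n-\tau}^{n+\tau}\int_{B(z,2L)}f'(u)F(u)^2\,dx\,dt\ge c\tau^{-3}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $n$ and $z$. Call the solution \emph{quiet} if $|u(x,t)-u(x,n)|\le1/\tau$ on $B(z,L)\times[n,n+\tau]$.

\emph{Step 1: a solution that is not quiet satisfies (\ref{diss}).} After time $\sqrt T$ we have $|I|\le C/T$, and so $\partial_tF=-F+w*(f'(u)F)+O(1/T)$. Apply Duhamel's formula from time $n-\tau$, and integrate $\partial_tu=F+I$ from $n$ to $t\le n+\tau$. This gives
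\[
|u(x,t)-u(x,n)|\le Ce^{-\tau}+\frac{C\tau}T+\int_{n-\tau}^{n+\tau}\big(|w|*(f'(u)|F|)\big)(x,s)\,ds .
\]
Distances beyond $\tau$ contribute $o(1/\tau)$ to the last term. For $x\in B(z,L)$, Cauchy--Schwarz bounds the rest of it by $C\sqrt\tau$ times the square root of the integral in (\ref{diss}). Step~1 follows.

\emph{Step 2: if $z$ is critical, quietness has conditional probability at most $CT^{-10}$, given the input before time $n$.} Suppose $|F|>\ell_0$ somewhere in $B(z,1/\ell_0)$ at time $n$. Then the bound on $\partial_tF$ excludes quietness for large $T$. Otherwise take $\xi$ from Lemma~\ref{L3}.

Consider two quiet solutions $u,\tilde u$ whose inputs differ by $\alpha\xi$ during $[n,n+1)$, with $\alpha\ne0$, and agree at all other times. The quotient $v=(\tilde u-u)/\alpha$ vanishes at time $n$ and solves
\[
\partial_tv=-v+w*(\tilde bv)+\xi\,1_{[n,n+1)}(t),\qquad\tilde b=\int_0^1f'(u+s\alpha v)\,ds .
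\]
A weighted Gronwall estimate gives $|v|\le Ce^{C(t-n)-|x-z|}$. For $C_0$ large, the $L^2$ norm of $v$ outside $B(z,L)$ is therefore at most $1/\tau$ until time $n+\tau$.

Put $b=f'(u(\cdot,n))^{1/2}1_{B(z,L)}$. Since $f'$ is Lipschitz and both solutions are quiet, $|\tilde b-b^2|\le C/\tau$ in $B(z,L)$. Let $y=bv$ and $Sy=b\,(w*(by))$. The operator $S$ is self-adjoint on $L^2$, with $\|S\|\le C$. With $L^2$ norms,
\begin{align*}
\partial_tv&=-v+w*(by)+\xi\,1_{[n,n+1)}+r,\qquad\|r\|\le C(\|v\|+1)/\tau,\\
\partial_ty&=(S-1)y+b\xi\,1_{[n,n+1)}+br .
\end{align*}

Write $\kappa(y)=\langle Sy,y\rangle/\|y\|^2$. We have $\langle(S-1)b\xi,b\xi\rangle=-Q(\xi)\ge\ell_0$. Thus $\|b\xi\|\ge c$ and $\kappa(b\xi)\ge1+5\lambda$. Moreover
\[
y(n+1)=\varphi(S)b\xi+O(1/\tau),\qquad\varphi(s)=\int_0^1e^{t(s-1)}dt .
\]
The function $\varphi$ is positive and increasing, so weighting a spectral measure by $\varphi^2$ does not lower its mean. At time $n+1$ we therefore have $\|y\|\ge c$, $\|v\|\le C$ and $\kappa(y)\ge1+4\lambda$.

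Fix a large constant $C'$. Consider the maximal subinterval of $[n+1,n+\tau]$, starting at $n+1$, on which $\kappa\ge1+2\lambda$ and $\|v\|+1\le C'\|y\|$. There $\|r\|\le CC'\|y\|/\tau$. For large $T$ it follows that
\[
\frac d{dt}\|y\|\ge\lambda\|y\|,\qquad\frac d{dt}\|v\|\le-\|v\|+C\|y\|,
\]
with $C$ independent of $C'$, and that
\[
\frac{d\kappa}{dt}=\frac{2\|(S-\kappa)y\|^2+2\langle(S-\kappa)y,br\rangle}{\|y\|^2}\ge-\frac{\|br\|^2}{2\|y\|^2}\ge-\frac{CC'^2}{\tau^2}.
\]
The first two inequalities give $\|v\|+1\le C'\|y\|/2$ if $C'$ was chosen large enough. The third gives $\kappa\ge1+3\lambda$. So the interval extends to $n+\tau$, and $\|y(n+\tau)\|\ge ce^{\lambda\tau}$.

Quietness, on the other hand, gives $|\alpha|\,\|y\|\le CL/\tau\le C$. Hence $|\alpha|\le CT^{-q-10}$.

Now fix all input variables except the boundedly many $\omega_{n,j}$ belonging to the support of $\xi$. The amplitude at time $n$ is at least $\sigma(1+T)^{-q}$. So the quiet values of these variables meet each line in the direction $\xi$ in a set of diameter at most $CT^{-10}$. Fubini's theorem proves Step~2.

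By assertion 1, at most $CT^3$ pairs $(n,z)$ can be critical. A union bound completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

By the Borel--Cantelli lemma, the conclusion of Lemma~\ref{L4} holds almost surely for all large $T$. Fix such a $T$. The rest of the argument is deterministic. Put
\[
D=\tau^7,\qquad\rho_y(x)=e^{-|x-y|/D},\qquad\langle\phi\rangle_y=\frac1{2\pi D^2}\int\rho_y\phi,\qquad E_y(t)=\langle H\rangle_y .
\]
We shall repeatedly use that, for $K\in\{w,J,G,g\}$ and $|\phi|\le1$,
\begin{equation}\label{comm}
|K*(\rho_y\phi)-\rho_y\,K*\phi|\le C\rho_y/D .
\end{equation}

\emph{Step 1: the local energy.} Since $\partial_ta=f'(u)(F+I)$, we have
\[
\frac d{dt}\int\rho_yH=\int f'(u)(F+I)\Big(-\rho_yF+\tfrac12\big[\rho_y\,w*a-w*(\rho_ya)\big]\Big).
\]
For $t\ge\sqrt T$ the input is at most $1/D$. So (\ref{comm}) and Young's inequality give
\begin{equation}\label{loc}
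\frac{dE_y}{dt}\le-\tfrac12\langle f'(u)F^2\rangle_y+CD^{-2}.
\end{equation}
Next, let $\tilde a=a-a_*$. Then
\begin{align*}
-\mu a+\tfrac12aV&=H_*+\tfrac12\tilde a\,(G*\tilde a)+\tfrac12a_*(G*\tilde a-\gamma\tilde a),\\
\tfrac12a(a-J*a)&=\tfrac14\int J(x')\big(a-a(\cdot-x')\big)^2dx'+\tfrac14(a^2-J*a^2).
\end{align*}
Together with (\ref{H}), (\ref{comm}) and $G=g*g$, these identities yield
\begin{equation}\label{exc}
E_y=H_*+\langle X\rangle_y+O(1/D),
\end{equation}
where
\[
X=W+\tfrac14\int J(x')\big(a-a(\cdot-x')\big)^2dx'+\tfrac12(g*\tilde a)^2\ge0 .
\]

\emph{Step 2: counting critical sites.} Let $\Sigma_y$ be a square array of sites of side $\lfloor C_1D\rfloor$, centered as nearly as possible at $y$. Let $N_y$ be the number of its critical sites. Every edge between a full and a non-full site has a critical endpoint. The relative isoperimetric inequality in a square therefore gives
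\begin{equation}\label{iso}
\min\{\#\text{ full sites in }\Sigma_y,\ \#\text{ other sites in }\Sigma_y\}\le CC_1DN_y .
\end{equation}
Sites that are neither full nor empty are critical. Choose $C_1$ so large that the relative weight of $\rho_y$ outside $\Sigma_y$ is small, and then choose $c_1>0$ small. Since $H$ is bounded, $N_y<c_1D$ then leaves two possibilities:
\begin{itemize}
\item[(i)] nearly all sites of $\Sigma_y$ are full, and $E_y<H_*+2\beta$;
\item[(ii)] nearly all sites of $\Sigma_y$ are empty, and $E_y>H_*/8$.
\end{itemize}
Note also that each point lies in at most $C\tau^2$ of the discs in (\ref{diss}). Thus any $N$ critical sites account for a dissipation of at least $cN\tau^{-5}$.

\emph{Step 3: a seeded window fills.} We claim that there is an integer $\Theta\le C\tau^{13}$ with the following property. If $E_y(s)\le H_*/4$ at an integer time $s\ge\sqrt T$, then
\begin{equation}\label{fill}
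E_y(t)\le H_*+3\beta\qquad\text{for }s+\Theta\le t\le T .
\end{equation}
By (\ref{loc}), $E_y$ rises by at most $C\tau D^{-2}=o(1)$ in time $2\tau$. Let $n=s+\tau\le T$, so that $E_y(n)\le H_*/8$. If $E_y(n)\ge H_*+2\beta$, Step~2 gives $N_y\ge c_1D$. Since $\rho_y\ge c$ within distance $2L$ of $\Sigma_y$, (\ref{loc}) then shows that
\[
E_y(s+2\tau)-E_y(s)\le(-cD\tau^{-5}+C\tau)D^{-2}\le-c'\tau^{-12}.
\]
In either case,
\[
E_y(s+2\tau)\le\max\big\{H_*+2\beta+o(1),\ E_y(s)-c'\tau^{-12}\big\}\le H_*/4 .
\]
Iteration proves (\ref{fill}).

\emph{Step 4: there is a seed.} The total energy satisfies
\[
\frac{dE}{dt}\le-\frac12\int f'(u)F^2+\frac12\|f'\|_\infty\|I\|_\infty^2\,|R[u]| .
\]
By assertion 1 and $q\ge2$, the last term is at most $C_2\sigma^2(1+t)^{-2}$, with $C_2$ independent of $\sigma$. We require $C_2\sigma^2<|E(u_0)|$. Then $\tilde E=E+C_2\sigma^2/(1+t)$ is negative and nonincreasing, and $|\tilde E|\le|E|\le C(1+t)^2$.

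Suppose that $E_y(n)>H_*/4$ for all $y$ and all integers $n\in[\sqrt T,2\sqrt T]$. Then (i) never occurs at these times, and each $\Sigma_y$ has at most $CDN_y$ full sites. Indeed, this is trivial if $N_y\ge c_1D$, and it follows from (\ref{iso}) in case (ii). Tile the lattice by such squares. Since $|E|$ is at most a constant times the number of nonempty sites, there are at least $c|E(n)|/D$ critical sites in all. Hence, for $\sqrt T+\tau\le n\le2\sqrt T$,
\[
|\tilde E(n+\tau)|\ge(1+c\tau^{-12})\,|\tilde E(n-\tau)| .
\]
By time $2\sqrt T+\tau$, the quantity $|\tilde E|$ would exceed $|\tilde E(0)|\exp(c\sqrt T\tau^{-13})$. This contradicts the bound $|\tilde E|\le CT$.

Thus $E_{y_0}(s_0)\le H_*/4$ for some $y_0$ and some integer $s_0\in[\sqrt T,2\sqrt T]$. Assertion 1 implies $|y_0|\le C\sqrt T$.

\emph{Step 5: propagation.} If $|y'-y|\le D$, then $\rho_{y'}\le3\rho_y$. So by (\ref{exc}), $E_y\le H_*+3\beta$ implies
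\[
E_{y'}\le H_*+9\beta+o(1)\le H_*/4 .
\]
By Step~3, the set of centers satisfying (\ref{fill}) therefore advances by at least $D$ in each time $\Theta$. Since $D/\Theta\ge c\tau^{-6}$, we obtain from (\ref{exc})
\begin{equation}\label{final}
\big\langle(g*\tilde a)^2\big\rangle_y\le8\beta\qquad\text{for }|y|\le cT\tau^{-6},\quad T-1\le t\le T .
\end{equation}

Let $\Omega$ be one of the discs in assertion 2, with $T=\lceil t\rceil$, and let $2\Omega$ be the concentric disc of twice the radius. For large $t$, (\ref{final}) holds for all $y\in2\Omega$, and the radius of $2\Omega$ is much larger than $D$. Hence $\int_{2\Omega}\rho_y(x)\,dy\ge2\pi D^2/3$ for $x\in2\Omega$. Integrating (\ref{final}) over $y\in2\Omega$ gives
\[
\int_{2\Omega}(g*\tilde a)^2\le96\beta|\Omega| .
\]

By Wiener's theorem, the normalized indicator of $B(0,\eta)$ is within $\eta/2$ in $L^1$ of a finite sum $\sum_i\alpha_ig(\cdot-x_i)$, which depends only on $M,m,\eta$. Since $|\tilde a|\le1$,
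\[
\big|[a]_\eta(x)-a_*\big|\le\frac\eta2+\sum_i|\alpha_i|\,\big|(g*\tilde a)(x-x_i)\big| .
\]
By Chebyshev's inequality, the left-hand side exceeds $\eta$ on at most a fraction $384\,\beta\,\eta^{-2}(\sum_i|\alpha_i|)^2$ of $\Omega$. The remaining condition on $\beta$ is that this number be at most $\eta$. This proves assertion 2.

Finally, if $\eta<a_*$, the lower bound on the excited area follows from $|R[u]|\ge\int a=\int[a]_\eta$, by packing $B(0,t/\log^7t)$ with disjoint discs $\Omega$.\qed

\section*{References}
\begingroup\parindent0pt\parskip4pt\raggedright

S. Agmon, L. Nirenberg (1967) Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. \emph{Comm. Pure Appl. Math.} \textbf{20}, 207--229.

G. Alberti, R. Choksi, F. Otto (2009) Uniform energy distribution for an isoperimetric problem with long-range interactions. \emph{J. Amer. Math. Soc.} \textbf{22}, 569--605.

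S. Amari (1977) Dynamics of pattern formation in lateral-inhibition type neural fields. \emph{Biological Cybernetics} \textbf{27}, 77--87.

M. Camperi, X.-J. Wang (1998) A model of visuospatial working memory in prefrontal cortex: Recurrent network and cellular bistability. \emph{J. Comput. Neurosci.} \textbf{5}, 383--405.

E. Cinti, J. Serra, E. Valdinoci (2019) Quantitative flatness results and $BV$-estimates for stable nonlocal minimal surfaces. \emph{J. Differential Geom.} \textbf{112}, 447--504.

S. Coombes, H. Schmidt, I. Bojak (2012) Interface dynamics in planar neural field models. \emph{J. Math. Neurosci.} \textbf{2}, 9.

K. Doubrovinski, J. M. Herrmann (2007) Stability of localized patterns in neural fields. arXiv:0706.0886.

W. Erlhagen, G. Sch\"oner (2002) Dynamic field theory of movement preparation. \emph{Psychological Review} \textbf{109}, 545--572.

T. Gallay, S. Slijep\v cevi\'c (2001) Energy flow in formally gradient partial differential equations on unbounded domains. \emph{J. Dynam. Differential Equations} \textbf{13}, 757--789.

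R. E. Goldstein, D. J. Muraki, D. M. Petrich (1996) Interface proliferation and the growth of labyrinths in a reaction-diffusion system. \emph{Phys. Rev. E} \textbf{53}, 3933--3957.

C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, M. I. Jordan (2017) How to escape saddle points efficiently. \emph{Proc. 34th International Conference on Machine Learning}, 1724--1732.

C. B. Muratov (2002) Theory of domain patterns in systems with long-range interactions of Coulomb type. \emph{Phys. Rev. E} \textbf{66}, 066108.

M. R. Owen, C. R. Laing, S. Coombes (2007) Bumps and rings in a two-dimensional neural field: splitting and rotational instabilities. \emph{New J. Phys.} \textbf{9}, 378.

J. Rankin, D. Avitabile, J. Baladron, G. Faye, D. J. B. Lloyd (2014) Continuation of localized coherent structures in nonlocal neural field equations. \emph{SIAM J. Sci. Comput.} \textbf{36}, B70--B93.

E. Risler (2008) Global convergence toward traveling fronts in nonlinear parabolic systems with a gradient structure. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} \textbf{25}, 381--424.

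X. Ros-Oton, Y. Sire (2015) Entire solutions to semilinear nonlocal equations in $\R^2$. arXiv:1505.06919.

W. Rudin (1991) \emph{Functional Analysis}, 2nd edition. McGraw-Hill, New York.

P. Sternberg, K. Zumbrun (1998) Connectivity of phase boundaries in strictly convex domains. \emph{Arch. Rational Mech. Anal.} \textbf{141}, 375--400.

J. G. Taylor (1999) Neural `bubble' dynamics in two dimensions: foundations. \emph{Biological Cybernetics} \textbf{80}, 393--409.

H. Werner, T. Richter (2001) Circular stationary solutions in two-dimensional neural fields. \emph{Biological Cybernetics} \textbf{85}, 211--217.

T. Wong, M. J. Ward (2020) Weakly nonlinear analysis of peanut-shaped deformations for localized spots of singularly perturbed reaction-diffusion systems. arXiv:2002.01453.

\endgroup
\end{document}
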